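# Non-Cooperative Rational Synthesis with Bounded Recall Is Undecidable under Perfect Information

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We consider the non-cooperative rational synthesis problem (NCRSP) for a system that remembers only the last $t$ vertices, where $t$ is not given in advance. The games are finite, turn-based, non-stochastic and of perfect information. We show that the existence of such a solution is undecidable when eleven environment players have co-Büchi objectives and the system only has to avoid some terminal vertices. This holds for pure and for probabilistic strategies, even on games that have a solution with two memory states. For pure strategies, we also determine what happens when the environment players have Büchi objectives. The problem is then decidable if the system has a Rabin objective, and undecidable if it has a Streett objective.

## 1. Introduction

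Rational synthesis asks for a strategy of a system in a game whose other players, the environment, pursue objectives of their own [6]. In the non-cooperative rational synthesis problem (NCRSP) [11], the system announces its strategy first. It must then win in every Nash equilibrium that the environment players can form against that strategy.

Condurache et al. [4] showed that NCRSP on non-stochastic games is decidable for all the usual $\omega$-regular objectives. For Büchi or co-Büchi objectives and a fixed number of players, it is solvable in polynomial time. In stochastic games, equilibrium problems become undecidable once strategies have memory [16]. Koide, Takata and Seki [10] transferred this undecidability to a variant of NCRSP. As a remedy they proposed *$t$-memory strategies*, which see only the current vertex and the $t$ vertices before it. They showed that NCRSP for pure $t$-memory strategies is in EXPSPACE when $t$ is given and linear in the size of the game.

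A negative answer for one value of $t$ does not tell whether a larger value would succeed. This paper studies whether *some* $t$ succeeds, a problem we call *bounded-recall NCRSP* (BR-NCRSP). We show that bounded recall is itself a source of undecidability, in games where unrestricted NCRSP is easy. For pure strategies on non-stochastic games we prove the following.

- BR-NCRSP is undecidable for eleven environment players with co-Büchi objectives, even if the system only has to avoid some terminal vertices (Theorem 8(a)). The required $t$ has no computable bound (Corollary 9).
- BR-NCRSP is undecidable for eleven environment players with Büchi objectives and a system with a Streett objective (Theorem 8(b)).
- BR-NCRSP is decidable for any number of environment players with Büchi objectives and a system with a Rabin objective (Theorem 14).

If all objectives come from one class, the problem is therefore decidable for terminal reachability and Büchi objectives, and undecidable for co-Büchi, parity, Rabin, Streett and Muller objectives. The undecidability in the first item persists for probabilistic strategies, and when the environment is also restricted to $t$-memory strategies as in [10] (Theorem 10).

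Nothing is hidden from the system in these games. It sees every vertex, including its own moves, and the objectives are stated directly on the vertices. In the co-Büchi case, a system facing a hostile environment would need no memory at all. The difficulty comes from rationality: to rule out a bad equilibrium, the system must keep a winning deviation available to some player. Each such obligation carries a number, and one window of $t$ vertices may have to serve obligations that arose on different histories. These numbers can never be decremented or passed from one player to another. The main step of the proof is to simulate counters under this restriction.

The closest earlier results that we know of concern local constraints. Salo and Törmä [14] characterized the block maps between shifts of finite type that have a section, by a condition on periodic points. Van Gool, Marti and Sweering decided whether some de Bruijn graph maps homomorphically to a given graph (see [7]). Our decidability proof shares with these works the separate treatment of periodic inputs, and adds Büchi and Rabin conditions. The ordering of vertices in Lemma 12 follows the idea of Rabin measures [9].

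## 2. Basic Definitions

This section fixes the notation, which mostly follows [10], and recalls two standard facts.

### 2.1 Game Arena

An *arena* consists of players $\Omega=\{0,\dots,k\}$, a finite set $V$ of vertices partitioned into $(V_i)_{i\in\Omega}$, a nonempty set $\mathit{next}(v)\subseteq V$ for each $v$, and an initial vertex. Player 0 is the *system* and the others are *environment players*. A vertex $v$ is *terminal* if $\mathit{next}(v)=\{v\}$.

A *play* is an infinite path from the initial vertex, and a *history* is a nonempty finite prefix of a play. For an infinite sequence $\pi$, let $\inf(\pi)$ be the set of elements occurring in it infinitely often.

### 2.2 Objectives

An *objective* is a set of plays. For $F\subseteq V$, the *Büchi* objective requires $\inf(\pi)\cap F\neq\emptyset$, and the *co-Büchi* objective requires $\inf(\pi)\cap F=\emptyset$. Reaching a given set of terminal vertices (*terminal reachability*) can be written in either form, and so can avoiding one.

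A *Streett* objective is given by pairs $(F,F')$. For each pair, it requires that $\inf(\pi)$ meets $F'$ if it meets $F$. A *Rabin* objective is the complement of a Streett objective, so its losing sets of vertices are closed under union. Parity objectives include the Büchi and co-Büchi objectives and are both Rabin and Streett objectives. All of these are Muller objectives, that is, they depend only on $\inf(\pi)$.

### 2.3 Games and Strategies

A *game* is an arena with a Muller objective $O_i$ for each player $i$. A *strategy* of $i$ maps each history ending in $V_i$ to a successor. Strategies are pure except in Sect. 3.4.

Given $t$, the *window* of a finite sequence is its suffix of length $t+1$, or the whole sequence if it is shorter. A strategy is *$t$-memory* if its move depends only on the window of the history. It is *bounded-recall* if it is $t$-memory for some $t$.

### 2.4 Nash Equilibria

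A strategy profile determines a play, its *outcome*. Player $i$ *wins* if the outcome is in $O_i$. The profile is a *0-fixed Nash equilibrium* if no environment player who loses can win by changing only her own strategy.

Fix a strategy $\sigma_0$ of the system. Histories and plays that follow $\sigma_0$ are called *consistent*. A consistent history $h$ is *winning for* an environment player $i$ if, from $h$ on, she can force $O_i$ against $\sigma_0$ and all behaviors of the other environment players.

**Proposition 1** (cf. [4], [15]). *A consistent play $\pi$ is the outcome of a 0-fixed Nash equilibrium containing $\sigma_0$ if and only if $\pi\in O_i$ for every environment player $i$ for whom some prefix of $\pi$ is winning.*

*Proof.* A losing player with a winning prefix can profitably deviate there. Conversely, let everybody follow $\pi$. If a losing player is the first to leave $\pi$, the resulting history is not winning for her. By determinacy, the other environment players can then make her lose. ∎

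If $\sigma_0$ is $t$-memory, the windows of consistent histories form a finite graph, the *window graph*. Positional determinacy of parity games [5] on this graph gives the next fact.

**Proposition 2.** *Let $\sigma_0$ be $t$-memory and let $O_i$ be a Büchi or co-Büchi objective. Whether a consistent history is winning for $i$ depends only on its window. Player $i$ has a $t$-memory strategy that wins from all histories that are winning for her. The other environment players have $t$-memory strategies that make her lose from all other consistent histories.*

### 2.5 Rational Synthesis Problems

A strategy $\sigma_0$ is a *solution* if the system wins in every 0-fixed Nash equilibrium containing $\sigma_0$. NCRSP asks whether a given game has a solution. This is the problem of [10] with threshold $\mu=1$. *BR-NCRSP* asks whether the game has a bounded-recall solution. The memory of the environment players is unrestricted unless we say otherwise.

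## 3. Undecidability of BR-NCRSP

We first introduce a closure problem on tuples of numbers and prove it undecidable (Sect. 3.1). We then turn its instances into games (Sect. 3.2) and prove the reduction correct (Sect. 3.3). Other strategy classes are treated in Sect. 3.4.

### 3.1 Merge Systems

A *merge system* has a finite set $I$ of *registers*, finitely many *sorts*, and finitely many *rules*. Each sort $s$ has a set $I_s\subseteq I$, and there is a special sort $\top$ with $I_\top=\emptyset$. A rule consists of two sorts $s_1,s_2$ with $I_{s_1}\cap I_{s_2}=\emptyset$, its *premises*, and a nonempty set of *conclusions* $(s,J)$, where $s\ne\top$ and $J\subseteq I_s$. The registers outside $I_{s_1}\cup I_{s_2}$ are *fresh* in the rule.

Given $x_1\in\mathbb N^{I_{s_1}}$ and $x_2\in\mathbb N^{I_{s_2}}$, let $x\in\mathbb N^I$ agree with both and be 0 on the fresh registers. The *result* of the conclusion $(s,J)$ is obtained by restricting $x$ to $I_s$ and adding 1 to each register in $J$.

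A *model* is a family of downward closed sets $C_s\subseteq\mathbb N^{I_s}$ with the following properties.

- $C_\top$ contains the empty tuple.
- For every rule and all $x_1\in C_{s_1}$ and $x_2\in C_{s_2}$, some conclusion $(s,J)$ of the rule has its result in $C_s$.

The model is *finite* if every $C_s$ is finite. We write rules as implications, omitting premises $\top$ and writing 0 for a fresh register.

**Example 3.** The rules $\Rightarrow\mathsf A(0)$ and $\mathsf A(\ell)\Rightarrow\mathsf A(\ell+1)$, with one register $\ell$, force $C_{\mathsf A}=\mathbb N$. They have no finite model.

A merge system is *split* if, in every conclusion $(s,J)$ with $J\neq\emptyset$, the set $I_s$ contains at most one register of each premise and at most one fresh register.

**Lemma 4.** *It is undecidable whether a split merge system with eight registers has a finite model.*

*Proof.* Consider a deterministic two-counter machine with initial state $q_0$. Each non-halting state $q$ has one of two instructions for a counter $\gamma\in\{1,2\}$:

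- *increment*: add 1 to $\gamma$ and go to $q'$;
- *test*: if $\gamma$ is zero go to $q'$, and otherwise subtract 1 from it and go to $q''$.

It is undecidable whether the run from $(q_0,0,0)$ is bounded. Indeed, halting is undecidable [13], an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration. We may assume that the machine starts by emptying both counters.

The registers are $\ell^\gamma_a$ and $r^\gamma_a$ for $\gamma\in\{1,2\}$ and $a\in\{0,1\}$. For $a,c\in\{0,1\}$, the sort $\mathsf E^\gamma_{ac}$ has the registers $\ell^\gamma_a,r^\gamma_c$. For a state $q$ and $a_1,a_2\in\{0,1\}$, the sort $\mathsf Q_{q,a_1,a_2}$ has the registers $\ell^\gamma_{a_\gamma},r^\gamma_{a_\gamma}$ for $\gamma=1,2$.

In the rules below, $\gamma$, $a$ and $c$ take all values, $b=1-a$, and the superscript $\gamma$ is omitted.

$$
\begin{aligned}
&\text{(R1)}&&\Rightarrow \mathsf E_{00}(0,0)\\
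&\text{(R2)}&&\mathsf E_{ac}(\ell_a,r_c)\Rightarrow \mathsf E_{bc}(0,r_c)\\
&\text{(R3)}&&\mathsf E_{ab}(\ell_a,r_b)\wedge \mathsf E_{ba}(\ell_b,r_a)\Rightarrow \mathsf E_{aa}(\ell_a,r_a)\vee \mathsf E_{bb}(\ell_b+1,r_b)\\
&\text{(R4)}&&\mathsf E^1_{00}(\ell^1_0,r^1_0)\wedge \mathsf E^2_{00}(\ell^2_0,r^2_0)\Rightarrow \mathsf Q_{q_0,0,0}(\ell^1_0,r^1_0,\ell^2_0,r^2_0)
\end{aligned}
$$

For a state $q$ acting on $\gamma$, we display only the index and the arguments of $\mathsf Q$ that belong to $\gamma$. Those of the other counter are unchanged. An increment has rules (R5) and (R6), and a test has rules (R7) and (R8).

$$
\begin{aligned}
&\text{(R5)}&&\mathsf Q_{q,a}(\ell_a,r_a)\Rightarrow \mathsf E_{ab}(\ell_a+1,0)\\
&\text{(R6)}&&\mathsf Q_{q,a}(\ell_a,r_a)\wedge \mathsf E_{bb}(\ell_b,r_b)\Rightarrow \mathsf Q_{q',b}(\ell_b,r_b)\vee \mathsf E_{ba}(\ell_b,r_a)\vee \mathsf E_{ab}(\ell_a+1,r_b+1)\\
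&\text{(R7)}&&\mathsf Q_{q,a}(\ell_a,r_a)\Rightarrow \mathsf Q_{q',a}(\ell_a,r_a)\vee \mathsf E_{ba}(0,r_a+1)\\
&\text{(R8)}&&\mathsf Q_{q,a}(\ell_a,r_a)\wedge \mathsf E_{bb}(\ell_b,r_b)\Rightarrow \mathsf Q_{q'',b}(\ell_b,r_b)\vee \mathsf E_{ab}(\ell_a,r_b)\vee \mathsf E_{ba}(\ell_b+1,r_a+1)
\end{aligned}
$$

This merge system is split, by inspection. The idea is that the counter value $m$ is the mark $(m,n-m)$ on a ruler of length $n$. Rules (R6) and (R8) offer an arbitrary mark as the next value. A model must accept it or show that it lies too far to one side.

*Suppose that the run is bounded by $n$.* Let $\Gamma$ be the set of configurations reachable from some $(q_0,m_1,m_2)$ with $m_1,m_2\le n$. All counter values in $\Gamma$ are at most $n$. Interpret every sort $\mathsf E$ as $\{(\ell,r)\mid \ell+r\le n\}$. Interpret $\mathsf Q_{q,a_1,a_2}$ as the downward closure of
$$\{(m_1,n-m_1,m_2,n-m_2)\mid (q,m_1,m_2)\in\Gamma\}.$$
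Rules (R1), (R2) and (R4) clearly hold. In (R3) the four values sum to at most $2n$, so $\ell_a+r_a\le n$ or $\ell_b+r_b\le n-1$.

In the other rules, take a configuration of $\Gamma$ that witnesses the premise $\mathsf Q$, and let $m$ be its value of $\gamma$. Then $\ell_a\le m$ and $r_a\le n-m$. In (R6) and (R8) we also have $r_b\le n-\ell_b$.

- (R5) holds because $m+1\le n$.
- The three conclusions of (R6) hold if $\ell_b=m+1$, $\ell_b\le m$ and $\ell_b\ge m+2$, respectively.
- The two conclusions of (R7) hold if $m=0$ and $m>0$, respectively.
- The three conclusions of (R8) hold if $\ell_b=m-1$, $\ell_b\ge m$ and $\ell_b\le m-2$, respectively.

Thus we have a finite model.

*Suppose that a finite model is given.* We use the names of sorts as predicates. For each counter we construct a sequence of *marks* $(x_k,y_k)$. Writing $a=k\bmod 2$ and $b=1-a$, they will satisfy
$$\mathsf E_{aa}(x_k,y_k),\qquad\neg\mathsf E_{aa}(x_k+1,y_k).\tag{1}$$
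By (R1) and finiteness, there is a greatest $y_0$ with $\mathsf E_{00}(0,y_0)$, and a greatest $x_0$ with $\mathsf E_{00}(x_0,y_0)$. By (R2),
$$\neg\mathsf E_{10}(0,y_0+1).\tag{2}$$

Let mark $k$ be given. If $\neg\mathsf E_{ab}(x_k+1,0)$, the sequence ends. Otherwise let $y_{k+1}$ be greatest with $\mathsf E_{ab}(x_k+1,y_{k+1})$. By (R2) we have $\mathsf E_{ba}(0,y_k)$, so there is a greatest $z$ with $\mathsf E_{ba}(z,y_k)$. Apply (R3) to these two tuples. Its first conclusion fails by (1), so $\mathsf E_{bb}(z+1,y_{k+1})$ holds. Let $x_{k+1}\ge z+1$ be greatest with $\mathsf E_{bb}(x_{k+1},y_{k+1})$. Then (1) holds for $k+1$, and
$$\neg\mathsf E_{ba}(x_{k+1},y_k),\qquad\neg\mathsf E_{ab}(x_k+1,y_{k+1}+1).\tag{3}$$

If mark $k+2$ exists, then (3) for $k+1$ gives $\neg\mathsf E_{ab}(x_{k+2},y_{k+1})$. Since $\mathsf E_{ab}(x_k+1,y_{k+1})$ holds, we get $x_{k+2}>x_k$. The model is finite, so there are finitely many marks.

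We claim that whenever the run reaches $(q,m_1,m_2)$, mark $m_\gamma$ of each counter $\gamma$ exists, and these two marks satisfy $\mathsf Q_{q,\,m_1\bmod2,\,m_2\bmod 2}$. Initially this follows from (R4). There are three kinds of steps.

- For an increment from $k$, (R5) shows that mark $k+1$ exists. Apply (R6) with that mark as the second premise. Its last two conclusions fail by (3).
- For a test at value 0, the second conclusion of (R7) fails by (2).
- For a test at value $k+1$, apply (R8) with mark $k$ as the second premise. Its last two conclusions fail by (3).

In each case the first conclusion holds, which proves the claim. Hence the run is bounded. ∎

### 3.2 Construction of the Games

From a split merge system we construct two games $\mathcal G_1$ and $\mathcal G_2$ on almost the same arena. The environment players are the registers, two *guards* $g_1,g_2$, and a *dispatcher*. Let $P=I\cup\{g_1,g_2\}$.

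A rule with premises $s_1,s_2$ has three *sides* $j=0,1,2$. We put $s_0=\top$ and partition $P$ into three *crews*:
$$P_1=I_{s_1}\cup\{g_1\},\qquad P_2=I_{s_2}\cup\{g_2\},\qquad P_0=P\setminus(P_1\cup P_2).$$
We write $\langle X\rangle$ for a terminal vertex at which exactly the players in $X$ lose. Vertices whose owner is not mentioned belong to the dispatcher. The arena has four parts.

1. **Prelude.** The play starts with a chain of vertices leading to a vertex $v_\top$. The chain has one vertex for each $e\in P$ in $\mathcal G_1$, and one for each guard $e$ in $\mathcal G_2$. At her vertex, $e$ goes on or *resigns*. If she resigns, the dispatcher chooses between $\langle\emptyset\rangle$ and $\langle 0,e\rangle$. Let $h_\top$ be the history that ends in $v_\top$.

2. **Entry.** There is a *sort vertex* $v_s$ for each sort $s$. There the dispatcher may *stop*, which leads to $\langle\emptyset\rangle$ in $\mathcal G_1$ and to $\langle I\rangle$ in $\mathcal G_2$. She may instead choose a rule $\rho$ and a side $j$ with $s_j=s$. The play then follows a chain with one vertex for each $e\in P\setminus P_j$, at which $e$ goes on or *leaves* to $\langle\emptyset\rangle$. The chain leads to the loop of $\rho$.

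3. **Loop.** Each rule has one loop, shared by its three sides. In a *round* of the loop, $g_1$ chooses a bit and then $g_2$ chooses a bit, each by moving to one of two vertices with a common successor. Next, for $j=1,2$, each register $i\in I_{s_j}$ has a vertex at which she goes on or *appeals*. An appeal leads to a vertex of the system, which chooses between $\langle i\rangle$ and $\langle g_j\rangle$. At the end of the round, the dispatcher starts another round or closes the loop.

4. **Verdict.** When the loop of $\rho$ is closed, $g_1$ *proposes* a conclusion $(s,J)$ of $\rho$ by moving to a vertex $(\rho,s,J)$ of the system. The system moves to $\langle g_1\rangle$ or $\langle g_2\rangle$, or it *approves* by moving to a vertex $u_{s,J}$. The only successor of $u_{s,J}$ is $v_s$. A visit to $u_{s,J}$ is an *increment* of each $i\in J$.

It remains to say who wins a play that reaches no terminal vertex. The guards and the dispatcher always do.

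- In $\mathcal G_1$, the system wins, and a register wins if and only if she has finitely many increments.
- In $\mathcal G_2$, a register wins if and only if she has infinitely many opportunities to leave. The system wins if and only if every register with infinitely many increments wins.

In $\mathcal G_1$, all objectives are co-Büchi, and the system only has to avoid the vertices $\langle 0,e\rangle$. In $\mathcal G_2$, the environment players have Büchi objectives and the system has a Streett objective.

Fix $\sigma_0$. An *escape* for a register $i$ is a position of a consistent history or play at which she can leave, or at which she can appeal and $\sigma_0$ would answer by making a guard lose. We call $\sigma_0$ *good* if the following hold.

- **(G1)** The history $h_\top$ is winning for both guards.
- **(G2)** For each register $i$, every consistent play with infinitely many increments of $i$ contains an escape for $i$.

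**Lemma 5.** *In both games, $\sigma_0$ is a solution if and only if it is good.*

*Proof.* Let $e$ have a vertex in the prelude. If $h_\top$ is winning for $e$, then she can force a win from the initial vertex, since she also wins when another player resigns. So no equilibrium ends in $\langle0,e\rangle$. If $h_\top$ is not winning for $e$, consider the profile in which only $e$ resigns, the dispatcher then chooses $\langle 0,e\rangle$, and the others make $e$ lose from $h_\top$. This is an equilibrium lost by the system.

Thus in $\mathcal G_1$, $\sigma_0$ is a solution if and only if $h_\top$ is winning for every $e\in P$. If (G2) holds for $i$, she wins from $h_\top$ by going on until her first escape and taking it. If a play violates (G2) for $i$, the others can follow that play, and she loses whether she appeals or not. This proves the lemma for $\mathcal G_1$.

In $\mathcal G_2$, the first paragraph shows that (G1) is necessary, and that it excludes the equilibria ending in some $\langle0,g_j\rangle$. In any other play lost by the system, some register loses and has infinitely many increments. Under (G2) she has an escape, which is a profitable deviation. So a good strategy is a solution.

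Finally, let a play $\pi$ of $\mathcal G_2$ violate (G2) for $i$. She never has an opportunity to leave, so both she and the system lose. Consider an increment of $i$ through a conclusion $(s,J)$, and a register $i'\ne i$. If $i'$ is not in the crew of $i$ in that rule, she could leave at the preceding entry. Otherwise $i'\notin I_s$, because the merge system is split, and she can leave at the next entry. Hence all environment players other than $i$ win $\pi$.

No prefix of $\pi$ is winning for $i$. The others can follow $\pi$ to the next sort vertex and stop, and any appeal of hers on the way leads to $\langle i\rangle$. By Proposition 1, $\pi$ is an equilibrium outcome, so $\sigma_0$ is not a solution. ∎

Both games always have a solution with two memory states. The system remembers whether the loop was entered on side 1. It answers every appeal of $i$ by $\langle i\rangle$. At a verdict it moves to $\langle g_2\rangle$ if the side was 1, and to $\langle g_1\rangle$ otherwise. There are no increments, and each guard wins by leaving whenever she can. A bounded-recall system cannot play in this way, because it makes no move while the loop goes on and so forgets the side.

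### 3.3 Correctness of the Reduction

The next two lemmas hold for both games.

**Lemma 6.** *If there is a good bounded-recall strategy, then the merge system has a finite model.*

*Proof.* Let $\sigma_0$ be good and $t$-memory. By Proposition 2, each guard $g_j$ has a $t$-memory strategy $\tau_j$ that wins from $h_\top$.

Consider consistent histories with prefix $h_\top$. Such a history is *loyal to $g_j$* if it follows $\tau_j$ after $h_\top$. It is *loyal to a register $i$* if it contains no escape for $i$. A window is loyal to $e$ if it is the window of some history loyal to $e$. One window may be loyal to different players through different histories. Whether an extension preserves loyalty depends only on the window. No window loyal to $g_j$ ends in $\langle g_j\rangle$.

For a window $w$ loyal to $i$, let $\mathrm{rk}_i(w)$ be the greatest number of increments of $i$ in a history that is loyal to $i$ and has window $w$. This is at most the number of windows. Otherwise two increments would have the same window, and repeating the segment between them would violate (G2).

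Let $C_s$ be the downward closure of the set of tuples $(\mathrm{rk}_i(w))_{i\in I_s}$, where $w$ ends in $v_s$ and is loyal to every player in $I_s\cup\{g_1,g_2\}$. These sets are finite. The window $w_0$ of $h_\top$ is loyal to all of $P$, so $C_\top\ne\emptyset$.

Take a rule $\rho$ and tuples $x_1\in C_{s_1}$ and $x_2\in C_{s_2}$, witnessed by windows $w_1$ and $w_2$. We build three paths in the window graph simultaneously. For $j=0,1,2$, path $j$ starts at $w_j$ and enters the loop of $\rho$ on side $j$. In each round, all three paths use the bit of $g_1$ that $\tau_1$ prescribes on path 1, and then the bit of $g_2$ that $\tau_2$ prescribes on path 2. Nobody appeals, and the loop is closed after $t+1$ rounds.

Path $j$ preserves loyalty to every member of $P_j$. These players own no vertex of the entry chain, and the members of $P_0$ own no vertex of the loop. For $j=1,2$, path $j$ follows $\tau_j$. An appeal of $i\in I_{s_j}$ on path $j$ would therefore give a window loyal to $g_j$, which $\sigma_0$ cannot answer by $\langle g_j\rangle$. So $i$ has no escape on path $j$.

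The three paths end in the same window, which is hence loyal to all of $P$. Let $g_1$ propose the conclusion $(s,J)$ prescribed by $\tau_1$. The window is still loyal to both guards, so the system approves. We arrive at a window $w$ that ends in $v_s$ and is loyal to all of $P$. For each register $i\in P_j$, path $j$ shows that $\mathrm{rk}_i(w)\ge\mathrm{rk}_i(w_j)$, with strict inequality if $i\in J$. By downward closure, the result of $(s,J)$ on $x_1,x_2$ lies in $C_s$. ∎

**Lemma 7.** *If the merge system has a finite model, then there is a good bounded-recall strategy.*

*Proof.* For each rule and each pair $(x_1,x_2)\in C_{s_1}\times C_{s_2}$, fix a *correct* conclusion whose result lies in the model. Number the elements of the disjoint union of the sets $C_s$ from 1 to $n$. The *name* of element number $k$ is the bit sequence $(10^k)^\omega$. Let $L=2n+3$. Any $L-1$ consecutive bits of a name contain two 1s, and so determine the element.

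We define $\sigma_0$ together with a *value* in $C_s$ for each visit to $v_s$ in a consistent history. The value at $v_\top$ is the empty tuple. Suppose that a loop is entered from a visit with value $x$, and that the bits of round $m$ have been chosen. A side $j\in\{1,2\}$ is *valid with value $x'$* in the following two cases.

- $m<L$, the loop was entered on side $j$, $x'=x$, and the $m$ bits of $g_j$ are a prefix of the name of $x$.
- $m\ge L$, $x'\in C_{s_j}$, and the last $L$ bits of $g_j$ occur consecutively in the name of $x'$.

A side that is valid in two consecutive rounds has the same value in both. This is immediate before round $L$, and from then on the two blocks of bits share $L-1$ consecutive bits.

The system answers an appeal of $i\in I_{s_j}$ by $\langle i\rangle$ if side $j$ is valid, and by $\langle g_j\rangle$ otherwise. At a verdict, if one of the sides $j=1,2$ is not valid in the last round, it moves to $\langle g_j\rangle$ for the least such $j$. If both are valid, it approves the correct conclusion for their values and answers any other proposal by $\langle g_1\rangle$. The result of the approved conclusion is the value of the next visit to a sort vertex.

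*Bounded recall.* Both sides can be valid only from round $L$ on. So the value of a visit to $v_s$ with $s\neq\top$ is determined by the preceding verdict and the last $L$ rounds before it. Every decision of the system is therefore determined by a suffix of the history containing at most $2L$ rounds, two verdicts and one entry. Such suffixes have bounded length, so $\sigma_0$ can be taken to be $t$-memory for some $t$.

*Condition (G1).* Let $g_j$ leave whenever she can. Then every loop is entered on side $j$, and she spells the name of the value from which it was entered. In addition, $g_1$ proposes the correct conclusion whenever both sides are valid. Side $j$ is valid in every round, so $\langle g_j\rangle$ is never reached.

*Condition (G2).* Suppose that a consistent play has infinitely many increments of $i$ and no escape for $i$. The vertex $v_\top$ is visited only once, and $i$ can never leave. So every loop after the first is entered on a side $j\ne0$ with $i\in I_{s_j}$. That side is valid in every round, since otherwise she would have an escape. Its value is thus the value from which the loop was entered.

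It follows that, from the second visit to a sort vertex on, the $i$-th coordinate of the value never decreases, and it grows at each increment of $i$. This contradicts the finiteness of the model. ∎

Lemmas 4–7 give the main result. There are eight registers, two guards and one dispatcher.

**Theorem 8.** *For pure strategies on non-stochastic games with eleven environment players, BR-NCRSP is undecidable in each of the following cases.*

*(a) The environment players have co-Büchi objectives, and the objective of the system is to avoid a set of terminal vertices.*

*(b) The environment players have Büchi objectives, and the system has a Streett objective.*

*Both statements hold even for games that have a solution with two memory states.*

**Corollary 9.** *There is no computable function that, for every positive instance in Theorem 8(a), bounds the least $t$ for which a $t$-memory solution exists.*

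*Proof.* For each $t$ there are finitely many $t$-memory strategies, and goodness can be checked on the window graph. A computable bound would thus decide the problem of Lemma 4. ∎

### 3.4 Other Strategy Classes

A *probabilistic* strategy chooses a distribution on the successors. The payoff of a player is then the probability of her objective. A 0-fixed Nash equilibrium is a profile in which no environment player can increase her payoff alone. A solution must give the system payoff 1 in every such equilibrium.

**Theorem 10.** *Theorem 8(a) remains true under either or both of the following changes.*

*(i) The environment players are restricted to $t$-memory strategies, for the same $t$ as the system. Their deviations may be restricted in the same way or unrestricted.*

*(ii) All players may use probabilistic strategies.*

*Proof.* We show that the answer for $\mathcal G_1$ does not change. For (i) alone, Proposition 2 shows that the equilibria and deviations in the first paragraph of the proof of Lemma 5 can be chosen $t$-memory.

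Now assume (ii), with or without (i). If $\sigma_0$ is a pure good $t$-memory strategy, then each $e\in P$ has a pure $t$-memory strategy that wins surely. She therefore has payoff 1 in every equilibrium, and $\langle0,e\rangle$ is reached with probability 0. So $\sigma_0$ is still a solution.

Conversely, let $\sigma_0$ be a probabilistic $t$-memory solution, and let $e\in P$. The game of $e$ against the other environment players from $h_\top$ is a finite turn-based stochastic parity game on windows. It has a value $p_e$, and both sides have pure positional optimal strategies [3].

Consider the profile in which only $e$ resigns, the dispatcher then chooses $\langle\emptyset\rangle$ with probability $p_e$, and the others play optimally against $e$ from $h_\top$. This is a $t$-memory equilibrium in which the system has payoff $p_e$. Hence $p_e=1$, and $e$ has a pure strategy $\tau_e$ that wins almost surely from $h_\top$.

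Every vertex of the system has at most one non-terminal successor. Define a pure $t$-memory strategy $\sigma'_0$ that moves to a terminal vertex in the support of $\sigma_0$ if there is one, and to the non-terminal successor otherwise. Take a play from $h_\top$ that follows $\sigma'_0$ and $\tau_e$. Under $\sigma_0$, all its system moves have probability 1, except possibly a last move to a terminal vertex, which has positive probability. So the play has positive probability when the other players follow it, and $e$ must win it. Thus $\sigma_0'$ is good. ∎

## 4. A Decidable Case of BR-NCRSP

This section treats environment players with Büchi objectives and a system with a Rabin objective. We solve a synthesis problem for functions on words (Sect. 4.1) and then reduce BR-NCRSP to it (Sect. 4.2).

### 4.1 Definite Functions

Let $A$ and $B$ be finite input and output alphabets, and let $\Sigma=A\times B$. A function $f:A^+\to B$ is *definite* if, for some $t\geq1$, its value on words of length at least $t$ depends only on the last $t$ letters. For a finite or infinite word $\alpha=a_1a_2\cdots$, let $f[\alpha]$ be the word whose $n$-th letter is $(a_n,f(a_1\cdots a_n))$.

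We are given a complete deterministic Büchi automaton $\mathcal D=(Q,q_0,\delta,F)$ over $\Sigma$, and a union-closed family $\mathcal B$ of nonempty subsets of $\Sigma$. We say that $f$ *realizes* $(\mathcal D,\mathcal B)$ if, for every $\alpha\in A^\omega$, $\mathcal D$ accepts $f[\alpha]$ and $\inf(f[\alpha])\notin\mathcal B$.

Let $\mathcal K$ be a family of nonempty subsets of $Q$, and let $T\subseteq\mathcal K\times2^\Sigma\times\mathcal K$. We use the following terms.

- A *path* is a sequence $K_0c_1K_1c_2\cdots$ with $K_n\in\mathcal K$, $c_n\in\Sigma$ and $\delta(K_{n-1},c_n)\subseteq K_n$. Its *input* is the projection of $c_1c_2\cdots$ to $A$.
- A finite path $K_0c_1\cdots c_nK_n$ is *complete* if the run on $c_1\cdots c_n$ from each state of $K_0$ takes a transition into $F$. A finite path with a complete segment is complete.
- The *summary* of this finite path is $(K_0,\{c_1,\dots,c_n\},K_n)$. A path is *legal* if the summaries of all its finite prefixes with at least one step are in $T$.

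Put $M=(4^{|Q|}2^{|\Sigma|})^2$ and $N=2^{|Q|}M$. A nonempty word is *primitive* if it is not a power of a shorter word. In (C2) and (C3) below, an opponent reveals the input one letter at a time, and we choose everything else. The pair $(\mathcal K,T)$ is a *certificate* if the following hold.

- **(C1)** Regard $T$ as a graph on $\mathcal K$ with edges labelled by sets. On no closed walk is the union of the labels in $\mathcal B$.
- **(C2)** From $q_0$, we can force $\mathcal D$ to reach a state in $\bigcup\mathcal K$.
- **(C3)** For all $K,K'\in\mathcal K$, we can extend two legal paths from $K$ and $K'$ on a common input so that, at some time, both are complete and end in the same set.
- **(C4)** For each primitive $w\in A^+$ with $|w|<N$, there is a closed path $\gamma_w$ with input $w$ whose set of letters is not in $\mathcal B$ and some power of which is complete. Moreover, for each $K\in\mathcal K$ and each suffix $w'$ of $w$, some legal path from $K$ has input $w'w^\omega$ and ends with $\gamma_w^\omega$.

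These conditions are decidable. Condition (C1) concerns a finite graph, and (C2) is a finite reachability game. So is (C3): for each of the two paths, it suffices to record the current set, the current states of the runs that have not yet entered $F$, and the letters seen. This game has at most $M$ positions, so it can be won within $M$ steps if it can be won at all.

In (C4) there are finitely many candidates for $\gamma_w$. Some power of $\gamma_w$ is complete if and only if $\gamma_w^{|Q|}$ is. A path $\xi\gamma_w^\omega$ is legal if and only if $\xi\gamma_w^2$ is. A suitable $\xi$ can therefore be found by a finite search over summaries and positions in $w$.

We will use Krieger's marker lemma.

**Proposition 11** ([12, Lemma 10.1.8]; see also [14, Lemma 5]). *For every finite $A$ and $N\ge1$, there are a number $R$ and a shift-invariant rule for marking positions of sequences $(a_n)\in A^{\mathbb Z}$ with the following properties. Whether $n$ is marked depends only on $a_{n-R}\cdots a_{n+R}$. Distinct marked positions are at least $N$ apart. If no position strictly between $n-N$ and $n+N$ is marked, then $a_{n-N}\cdots a_{n+N}$ has a period less than $N$.*

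**Lemma 12.** *If a definite function realizes $(\mathcal D,\mathcal B)$, then there is a certificate.*

*Proof.* Let $f$ be such a function, with parameter $t$. Consider the graph on $A^t$ that has, for each $x\in A^t$ and $a\in A$, an edge labelled $(a,f(xa))$ from $x$ to the suffix of $xa$ of length $t$. Let $K(x)$ be the set of states that $\mathcal D$ reaches on the words $f[u]$ with $u\in A^*x$, and let $\mathcal K=\{K(x)\mid x\in A^t\}$. The map $K$ sends walks to paths.

Call a closed walk *bad* if its set of letters is in $\mathcal B$. There is no bad closed walk, since an input could reach it and then repeat it forever. Similarly, every walk longer than $|Q||A|^t$ gives a complete path. Otherwise a pair of a vertex and a state would repeat with no visit to $F$ in between, and $\mathcal D$ would reject some $f[\alpha]$.

We now add unlabelled edges without creating a bad closed walk. For distinct vertices $x$ and $y$, at least one of the edges $x\to y$ and $y\to x$ can be added. Suppose not. A bad closed walk through $x\to y$ splits into existing walks from $y$ to $x$, whose letters together form a set $X\in\mathcal B$. Likewise there are walks from $x$ to $y$ whose letters form a set $X'\in\mathcal B$. Alternating between the two kinds gives an existing closed walk with the set of letters $X\cup X'\in\mathcal B$, a contradiction.

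Add such an edge for every pair in turn. Every finite tournament has a vertex reachable from all others. So each $K\in\mathcal K$ has a vertex $x_K$ with $K(x_K)=K$ that is reachable by unlabelled edges from every $x$ with $K(x)=K$.

Let $T$ consist of the summaries of all nonempty walks of the original graph that start at some $x_K$. A closed walk of $T$ lifts to a closed walk of the enlarged graph with the same letters, which gives (C1). Following $f$ for $t$ steps gives (C2). The walks from $x_K$ and $x_{K'}$ on a common input give legal paths. They meet after $t$ steps and eventually become complete, which gives (C3).

For (C4), let $\gamma_w$ be the image of the closed walk with input $w$ at the suffix of $w^t$ of length $t$. The walk from $x_K$ with input $w'w^\omega$ eventually joins this closed walk. ∎

**Lemma 13.** *If there is a certificate, then a definite function realizes $(\mathcal D,\mathcal B)$.*

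*Proof.* By (C3), each $K\in\mathcal K$ has a legal one-step path for each input letter. Fix one as the *default move*. Also fix the finitely many paths required by (C4).

We first describe a *synchronizing routine* of $N$ steps. Put one token on each member of $\mathcal K$. In stage 1, use (C3) to give the first token a complete path. In stage $k>1$, the first $k-1$ tokens are on a common set, and we use (C3) to merge them with token $k$. Tokens not involved in a stage make default moves, and so do all tokens after the last stage. Each stage takes at most $M$ steps. After $N$ steps, all tokens are on one set, which depends only on the $N$ input letters. The path of each token is complete and is a concatenation of legal paths.

The function $f$ first uses (C2), for at most $|Q|$ steps, to bring $\mathcal D$ into some $K\in\mathcal K$. It then builds a path from $K$ on the remaining input $a_1a_2\cdots$ and produces the outputs of this path. Extend the remaining input to the left by a fixed letter, and mark it by Proposition 11. There are three kinds of steps.

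1. If $n\geq1$ and $n-R$ is marked, which is known at step $n$, the synchronizing routine is run in steps $n,\dots,n+N-1$. The path follows the token that starts on the current set. These runs do not overlap.

2. Any other step $n$ is *periodic* if $a_{n-2N}\cdots a_n$ has a period less than $N$. By the theorem of Fine and Wilf [1], a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. So the least period $p$ is the same throughout a maximal block of consecutive periodic steps. Let $w$ be the lexicographically least rotation of the last $p$ letters, which is primitive. The input in the block is a prefix of $w'w^\omega$ for a proper suffix $w'$ of $w$, and both words are known at the first step of the block. During the block, we follow the path of (C4) for $w$, $w'$ and the set at which the block starts.

3. In all remaining steps, we make the default move.

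Choose $H$ so that each infinite path fixed from (C4) has joined $\gamma_w^\omega$ after $H$ steps, and all its segments of length $H$ are complete. Call a whole run of the routine, or a sequence of $H$ consecutive periodic steps, a *reset*.

Every interval $[n,n+H+3N+R]$ with $n\ge1$ contains a reset. Indeed, suppose that no run starts in $[n,n+H+2N+R]$. Then no position in $[n-R,n+H+2N]$ is marked, and so all steps in $[n+2N,n+2N+H]$ are periodic.

At the end of a reset, the current set is determined by boundedly many recent input letters. For a periodic reset, so is the position on $\gamma_w$, since $w$ is primitive. From step $N$ on, the kind of a step and the position within a run of the routine are also determined by boundedly many recent letters. Hence every sufficiently late output is a fixed function of a bounded suffix of the input, independent of $K$ and of the starting time. Thus $f$ is definite.

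The state of $\mathcal D$ always lies in the current set, and every reset is a complete segment. So $\mathcal D$ accepts $f[\alpha]$.

If some periodic block is infinite, then $\inf(f[\alpha])$ is the set of letters of some $\gamma_w$, which is not in $\mathcal B$. Otherwise the path is a concatenation of finite legal paths. The summaries that occur infinitely often form a closed walk of $T$, and the union of their labels is $\inf(f[\alpha])$. By (C1), this set is not in $\mathcal B$. ∎

There are finitely many pairs $(\mathcal K,T)$. By Lemmas 12 and 13, it is decidable whether a definite function realizes $(\mathcal D,\mathcal B)$.

### 4.2 Environment Players with Büchi Objectives

As in the Prover–Challenger approach of [4], we let the system declare which environment players can win.

**Theorem 14.** *For pure strategies on non-stochastic games, BR-NCRSP is decidable if every environment player has a Büchi objective and the system has a Rabin objective.*

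*Proof.* Let $F_i$ be the Büchi set of player $i$. The input alphabet is $V$. An output letter is a tuple $(u,W,\mathcal Z,\beta)$, where $u$ is a vertex, $W$ is a set of environment players, $\mathcal Z$ is a family of such sets, and $\beta$ is a bit. We read $u$ as the move recommended to the owner of the current vertex, and $W$ as the set of players declared able to win.

Consider an input $v_0v_1\cdots$ with outputs $(u_n,W_n,\mathcal Z_n,\beta_n)$. The step from $n$ to $n+1$ is *proper* if $v_{n+1}\in\mathit{next}(v_n)$, and $v_{n+1}=u_n$ in case $v_n\in V_0$. A position is *consistent* if $v_0$ is the initial vertex and all earlier steps are proper. The automaton $\mathcal D$ checks the following.

- **(D1)** For all $n$, $u_n\in\mathit{next}(v_n)$, and $\beta_{n+1}=1$ if and only if the step from $n$ to $n+1$ is proper.
- **(D2)** At each consistent position $n$, $W_0\cup\dots\cup W_n\in\mathcal Z_n$.
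- **(D3)** If all positions are consistent, $i\in W_n$, and $v_{m+1}=u_m$ for all $m\ge n$ with $v_m\in V_i$, then $F_i$ is visited infinitely often.

Conditions (D1) and (D2) are finite-state safety conditions. For (D3), keep a flag for each $i$ that is set when $i$ is declared and cleared when she ignores a recommendation. Then (D3) says that, for each $i$, one of the following happens infinitely often: the position is inconsistent, the flag is off, she ignores a recommendation, or $F_i$ is visited. Deterministic Büchi automata are effectively closed under intersection [2], so $\mathcal D$ can be constructed.

For $Y\subseteq\Sigma$, let $V(Y)$ be the set of its input vertices and $W(Y)$ the union of its $W$-components. Let $Y\in\mathcal B$ if all of the following hold.

- Every letter of $Y$ has $\beta=1$.
- $V(Y)$ is losing for the system.
- The $\mathcal Z$-component of some letter of $Y$ contains a set $Z$ such that $V(Y)$ meets $F_i$ for all $i\in Z\cup W(Y)$.

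The losing sets of a Rabin objective are closed under union, and hence so is $\mathcal B$. We show that a bounded-recall solution exists if and only if a definite function realizes $(\mathcal D,\mathcal B)$.

Let $f$ be such a function. Its recommendations at the vertices of the system form a bounded-recall strategy $\sigma_0$. By (D3), a consistent history at which $i$ is declared is winning for $i$. Suppose that the system loses an equilibrium outcome $\pi$, and let $Z$ be the set of players declared along $\pi$. By Proposition 1, they all win $\pi$. By (D2), $Z\in\mathcal Z_n$ for all large $n$. Thus $\inf(f[\pi])\in\mathcal B$, a contradiction.

Conversely, let $\sigma_0$ be a $t$-memory solution, and take the winning strategies $\tau_i$ of Proposition 2. For a consistent history $h$, let $Z(h)$ be the set of players for whom some prefix of $h$ is winning. If the window $w$ of an input word is the window of a consistent history, let $f$ output:

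- the move $u$ prescribed at $w$ by $\sigma_0$ or by $\tau_i$, according to the owner of the last vertex;
- the set $W$ of players for whom $w$ is winning;
- the family $\mathcal Z$ of all sets $Z(h)$, where $h$ is a consistent history with window $w$.

For other windows, $f$ outputs a fixed successor and $W=\mathcal Z=\emptyset$. The bit $\beta$ is set as (D1) requires. Then $f$ is definite, and (D1)–(D3) hold.

Suppose that $Y=\inf(f[\alpha])\in\mathcal B$, witnessed by a letter and a set $Z$. Choose a position $n\ge t$ that carries this letter and after which only letters of $Y$ occur. There is a consistent history $h$ with $Z(h)=Z$ that has the same window as $\alpha$ at $n$. Let $\pi$ be $h$ followed by the part of $\alpha$ after $n$.

From the end of $h$ on, $\pi$ has the same windows as $\alpha$, and all these steps are proper. So $\pi$ is a consistent play with $\inf(\pi)=V(Y)$, and the system loses it. Every player for whom a prefix of $\pi$ is winning lies in $Z\cup W(Y)$, and hence wins $\pi$. By Proposition 1, $\pi$ is an equilibrium outcome. This contradicts the choice of $\sigma_0$. ∎

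## 5. Conclusion

We studied NCRSP for $t$-memory strategies when $t$ is not prescribed. In Sect. 3, the problem was proved undecidable on non-stochastic games of perfect information with co-Büchi objectives, for pure and for probabilistic strategies. Hence trying the algorithm of [10] for all $t$ up to a computable bound cannot be a complete synthesis method. For pure strategies and environment players with Büchi objectives, the problem is undecidable if the system has a Streett objective (Sect. 3) and decidable if it has a Rabin objective (Sect. 4).

We have not tried to minimize the number of environment players, and the least number that gives undecidability is open. So is the exact complexity of the decidable case. It would also be interesting to know whether the same boundary holds for other notions of rationality, such as subgame perfect equilibria [8].
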